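# Capacity-Achieving Private Information Retrieval with Adversarial Servers over Every Abelian Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Private information retrieval (PIR) lets a user download one of $M$ replicated messages while hiding its index. Its capacity is known when servers collude, fail to respond, or respond incorrectly. The general schemes that achieve capacity under collusion use uniformly random matrices over the finite field of the messages, so they do not apply to integer or real data. This paper proves that the finite field is unnecessary. Whenever fewer servers collude than are used for decoding, one scheme with integer matrices and a finite random factor is perfectly private and attains the capacity exactly over every abelian group. The proof uses Ramsey theory, and the resulting random factor is very large. We also prove two necessary conditions for linear schemes with finite randomness in characteristic zero. If two servers collude and interference is cancelled by a non-random matrix, the rate is at most $1/M$. If the queries are pairwise independent, the rate is $O(1/\sqrt M)$. Both bounds fail over finite fields.

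## 1 Introduction

Databases hold integers and real-valued measurements as well as bit strings, and their users may wish to conceal which records they read. Private information retrieval (PIR) provides this protection by distributing a request among servers that store the same messages. Its efficiency is measured by the rate, the number of desired symbols per downloaded symbol. The largest possible rate is called the capacity.

Sun and Jafar determined the capacity of basic PIR [1] and of PIR with colluding and unresponsive servers [2]. Banawan and Ulukus determined it for Byzantine servers [3]. Miki and Matsushima [4] studied these adversarial settings through the query matrices of linear schemes. They expressed correctness as a matrix identity and privacy as a counting identity over a finite random factor, and they examined capacity through ranks.

These descriptions make sense over any field, although the schemes to which they were applied need a finite one. This suggests a question. **Can the three PIR properties hold together over the integers or the reals, and can one set of queries serve every alphabet?**

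For basic PIR the answer is yes, because the user only needs to select and add symbols [1, 5]. Under collusion, the known constructions rely on a uniform distribution that is invariant under translations or invertible linear maps. There is no such distribution over the integers or the reals.

We answer the question affirmatively for colluding, robust, and Byzantine PIR, with no loss in rate or privacy (Theorem 4). In particular, the capacity of linear PIR is the same over every field. The main tool is a sufficient condition for privacy that is stated in terms of colorings and needs no invariant distribution (Theorem 1). We also show that two features of the conventional methods must be abandoned in characteristic zero: fixed interference cancellation (Theorem 2) and, when there are many messages, pairwise independent queries (Theorem 3). The construction is an existence result, and we make no claim of small upload cost.

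Sections 2 and 3 give the notation and the model, and Section 4 reviews earlier methods. Section 5 derives the conditions, and Section 6 constructs the scheme. Section 7 checks the conditions against conventional methods and a small example.

## 2 Notation

We write $[i:j]=\{i,\dots,j\}$. A $t$-set is a set with $t$ elements. The identity matrix is $\mathbf I$, the conjugate transpose of $A$ is $A^*$, and $\mathbb E$ denotes expectation.

A query matrix $Q$ has $M$ blocks of $L$ columns. Its $k$-th block is $Q[k]$, and its first $k$ blocks form $Q[1:k]$. For a set $\kappa$ of servers, $Q_\kappa$ is the matrix obtained by stacking $Q_j$, $j\in\kappa$. The $L\times ML$ matrix $\mathbf E_m$ has $\mathbf I$ in block $m$ and zeros elsewhere. All rings are commutative with $1\neq0$.

## 3 Problem Statement

Throughout the paper,

$$M\ge2,\qquad 1\le T<S,\qquad U,B\ge0,\qquad N=S+U+2B.$$

Each of $N$ servers stores the library $W$, a column vector consisting of messages $W_1,\dots,W_M$ of length $L$. Any $T$ servers may collude, $U$ may be unresponsive, and $B$ may return wrong responses.

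A *linear scheme over a ring* $\mathbb K$ consists of a finite set $\mathcal F$ and matrices $Q_j^{(m)}(f)$ over $\mathbb K$, for $j\in[1:N]$, $m\in[1:M]$, and $f\in\mathcal F$. To retrieve $W_m$, the user draws the random factor $f$ uniformly and sends $Q_j^{(m)}(f)$ to server $j$. The correct response is $Q_j^{(m)}(f)W$. The number of rows of a query may vary.

We require two properties, in the form used in [4]. For every $m$, $f$, and $S$-set $\kappa$ of servers, some matrix $D$ over $\mathbb K$ satisfies

$$[\text{Correctness}]\qquad D\,Q_\kappa^{(m)}(f)=\mathbf E_m. \tag{1}$$

For every $T$-set $\mathcal T$ of servers, every tuple $q$ of matrices, and all $m,m'$,

$$[\text{Privacy}]\qquad |\{f:(Q_j^{(m)}(f))_{j\in\mathcal T}=q\}|=|\{f:(Q_j^{(m')}(f))_{j\in\mathcal T}=q\}|. \tag{2}$$

Thus the queries of any $T$ servers have a distribution that does not depend on $m$. Distinct values of $f$ may give the same queries.

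The message symbols may lie in any $\mathbb K$-module. In particular, **a scheme over $\mathbb Z$ works unchanged over every abelian group**, including $\mathbb Z$, $\mathbb R$, $\mathbb R/\mathbb Z$, $\mathbb Z/n\mathbb Z$, and every field.

Equation (1) handles the adversarial responses. If two libraries each agree with all but $B$ of $S+2B$ received responses, then they produce the same responses at $S$ servers, and so they have the same $W_m$. Over a field, (1) is also necessary. If it fails, some $W$ has $Q_\kappa^{(m)}W=0$ and $W_m\ne0$, and $U$ erasures and $B$ errors can make $W$ indistinguishable from the zero library.

Let $\Delta_\rho$ be the expected total number of rows in the queries to a set $\rho$ of servers. By (2), it does not depend on $m$. The rate is

$$\mathcal R=\frac{L}{\max_{|\rho|=S+2B}\Delta_\rho}.$$

We compare it with the capacity for finite alphabets [2, 3]:

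$$[\text{Capacity}]\qquad \mathcal C=\frac{S}{S+2B}\cdot\frac{1-T/S}{1-(T/S)^M}. \tag{3}$$

## 4 Related Work

### 4.1 Sun's PIR and Banawan's PIR [2, 3]

These methods multiply each message by a uniformly random invertible matrix over $\mathbb F_q$, apply fixed MDS codes, and download sums of the resulting symbols. They achieve capacity. Later work reduced the message length [6] and the field size [7] for colluding PIR. In all these schemes the random factor depends on the field and grows with its characteristic.

### 4.2 Wang's PIR [8]

Each query is an evaluation of a vector polynomial whose $T$ lowest coefficients are uniform over $\mathbb F_q$. Any $T$ queries are therefore independent. Each server returns one symbol, and $L=S-T$.

### 4.3 Tian's PIR [5]

For $T=1$ and $U=B=0$, this method achieves capacity using only additions and subtractions of symbols. Its queries do not depend on the alphabet. Theorem 4 extends this last property to adversarial servers.

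### 4.4 Secret Sharing over Other Alphabets

Black-box secret sharing [9, 10] uses integer matrices that work over every finite abelian group, but draws its masks uniformly from that group. We borrow its device of extending $\mathbb Z$ so that differences of evaluation points become units. The analog secret sharing of [11] uses Gaussian masks and permits a small leakage, whereas (2) permits none.

## 5 Conditions for PIR Properties

### 5.1 Upper Bound over an Arbitrary Field

The converse argument of [2] remains valid when entropy is replaced by rank. We include it to cover infinite fields.

**Lemma 1 (Upper Bound on the Rate).** *Every linear scheme over a field has $\mathcal R\le\mathcal C$.*

*Proof.* Fix an $S$-set $\kappa$, and put $h_m=\mathbb E\operatorname{rank}Q_\kappa^{(m)}[1:m]$. By (1), $h_1=L$. For $m\ge2$ and every $T$-set $\mathcal T\subset\kappa$, (1) and (2) give

$$h_m=L+\mathbb E\operatorname{rank}Q_\kappa^{(m)}[1:m-1]\ge L+\mathbb E\operatorname{rank}Q_{\mathcal T}^{(m-1)}[1:m-1].$$

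When the servers of $\kappa$ are added in random order, the expected rank increments are nonincreasing, by submodularity. Averaging over $\mathcal T$ therefore gives $h_m\ge L+(T/S)h_{m-1}$. Hence

$$\Delta_\kappa\ge h_M\ge L\sum_{i=0}^{M-1}(T/S)^i.$$

Averaging this over the $S$-subsets of an $(S+2B)$-set proves the claim. ∎

### 5.2 A Sufficient Condition for Privacy

A *candidate* is an $N$-set of queries. Queries may carry labels, which keep them distinct and need not be sent. A *view* of a candidate is one of its $T$-subsets.

The next theorem produces a random factor from a coloring property. Its separation step is a version, for $M$ distributions, of the duality used for bounded indistinguishability [12]. Convexity and Ramsey properties are also linked in [13].

**Theorem 1 (Coloring Condition for Privacy).** *Let $\mathbf C_1,\dots,\mathbf C_M$ be finite families of candidates, and let $\mathbf V$ be a finite set containing all their views. Suppose that for every coloring $\chi:\mathbf V\to[1:M]$, there are an index $m$ and a candidate in $\mathbf C_m$ all of whose views have color $m$.*

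*Then there are a finite set $\mathcal F$ and queries satisfying (2) such that, for all $m$ and $f$, the $N$ queries are an ordering of a member of $\mathbf C_m$.*

*Proof.* Constant colorings show that each $\mathbf C_m$ is nonempty. For a candidate $c$, let $u_c\in\mathbb R^{\mathbf V}$ be the uniform distribution on its views. Let $\mathcal P_m$ be the convex hull of $\{u_c:c\in\mathbf C_m\}$. We claim that $\mathcal P_1,\dots,\mathcal P_M$ have a common point.

Otherwise the compact convex set $\mathcal P_1\times\dots\times\mathcal P_M$ misses the subspace $\{(u,\dots,u):u\in\mathbb R^{\mathbf V}\}$. Some linear functional then vanishes on that subspace and is positive on the product. Thus there are $\phi_1,\dots,\phi_M\in\mathbb R^{\mathbf V}$ with

$$\sum_m\phi_m=0,\qquad \sum_m b_m>0,\qquad\text{where } b_m=\min_{c\in\mathbf C_m}\langle\phi_m,u_c\rangle .$$

Add the constant $\frac1M\sum_kb_k-b_m$ to every entry of $\phi_m$. The vectors still sum to zero, and now

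$$\langle\phi_m,u_c\rangle>0\qquad\text{for all } m \text{ and all } c\in\mathbf C_m. \tag{4}$$

Color each $v\in\mathbf V$ with an index $m$ for which $\phi_m(v)\le0$. Such an index exists because the values sum to zero. The hypothesis gives $m$ and $c\in\mathbf C_m$ with $\langle\phi_m,u_c\rangle\le0$, contradicting (4).

Hence there are probability vectors $\pi_m$ on $\mathbf C_m$ for which $u=\sum_c\pi_m(c)u_c$ does not depend on $m$. These are linear constraints with rational coefficients, so the $\pi_m$ can be chosen rational, with a common denominator $b$.

Let $f$ consist of an element of $[1:b]$ and a permutation of $[1:N]$. The first component selects $c$ according to $\pi_m$, and the second assigns its queries to the servers. Any $T$ servers receive each ordering of a view $v$ with probability $u(v)/T!$. This proves (2). ∎

### 5.3 A Necessary Condition on the Decoder

In this subsection and the next, the field has characteristic zero. The finitely many matrix entries involved generate a subfield that embeds in $\mathbb C$, so we may assume that the field is $\mathbb C$.

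We say that a scheme has *fixed cancellation* on an $S$-set $\kappa$ if the response lengths are constant and there are matrices $H_1,\dots,H_M$, not depending on $f$, such that for all $m$ and $f$,

$$H_mQ_\kappa^{(m)}(f)[k]=0\quad(k\ne m),\qquad \operatorname{rank}H_mQ_\kappa^{(m)}(f)[m]=L. \tag{5}$$

This holds, for example, when the row space of $D$ in (1) does not depend on $f$.

**Theorem 2 (Condition on the Decoder).** *Let $T\ge2$. If a linear scheme over a field of characteristic zero has fixed cancellation on $\kappa$, then $\Delta_\kappa\ge ML$. In particular, $\mathcal R\le1/M$.*

*Proof.* Consider the $\Delta_\kappa\times\Delta_\kappa$ matrix

$$\Gamma_k=\mathbb E\big[Q_\kappa^{(m)}[k]\,Q_\kappa^{(m)}[k]^*\big].$$

Its block for servers $i,j$ involves at most two queries. By (2), $\Gamma_k$ does not depend on $m$.

Computing it with desired index $m$ shows that $H_m\Gamma_k=0$ for $k\ne m$. Also, $H_m\Gamma_mH_m^*$ is an average of positive semidefinite matrices of rank $L$, so it has rank at least $L$. Therefore

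$$\begin{pmatrix}H_1\\ \vdots\\ H_M\end{pmatrix}\begin{pmatrix}\Gamma_1H_1^*&\cdots&\Gamma_MH_M^*\end{pmatrix}$$

is block diagonal and has rank at least $ML$. Its first factor has $\Delta_\kappa$ columns. ∎

### 5.4 A Necessary Condition on the Queries

We use a variant of the scaling theorems of Barthe [14] and Forster [15]. Related scaling arguments give Sylvester–Gallai bounds for subspaces [16].

**Lemma 2 (Choice of an Inner Product).** *Let $Z_1,\dots,Z_r$ be subspaces of $\mathbb C^d$, and let $c_1,\dots,c_r,\lambda>0$. Suppose that*

$$\sum_i c_i\dim(Z_i\cap Y)<\lambda\dim Y \tag{6}$$

*for every nonzero subspace $Y$. Then, for some inner product, the orthogonal projections $P_i$ onto $Z_i$ satisfy $\sum_ic_iP_i\preceq\lambda\mathbf I$.*

*Proof.* Discard any zero subspaces, and let the columns of $A_i$ be a basis of $Z_i$. For positive definite $\Gamma$, put

$$g(\Gamma)=\sum_ic_i\log\det(A_i^*\Gamma A_i)-\lambda\log\det\Gamma+\operatorname{tr}\Gamma .$$

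We first show that $g$ has a minimum. Fix a nonzero Hermitian matrix $\Theta$. By the Cauchy–Binet formula in an orthonormal eigenbasis of $\Theta$, each $\det(A_i^*e^{s\Theta}A_i)$ is a nonnegative combination of exponentials in $s$. Hence $g(e^{s\Theta})$ is convex in $s$.

It also tends to infinity as $s\to\infty$. If $\Theta$ has a positive eigenvalue, the trace grows exponentially, while the other terms are $O(s)$. Otherwise, write the eigenvalues as $-\eta_t$, where $\eta_1\ge\dots\ge\eta_d\ge0$, and set $\eta_{d+1}=0$. Let $Y_t$ be the span of the first $t$ eigenvectors. In the eigenbasis, $A_i$ has a nonzero minor on the rows $t$ at which $\dim(Z_i\cap Y_t)$ increases. Keeping only this Cauchy–Binet term gives

$$g(e^{s\Theta})\ge s\sum_{t=1}^d(\eta_t-\eta_{t+1})\Big(\lambda t-\sum_ic_i\dim(Z_i\cap Y_t)\Big)-O(1).$$

The coefficient of $s$ is positive by (6).

Thus $\{\Theta:g(e^\Theta)\le g(\mathbf I)\}$ is closed, is star-shaped about $0$, and contains no ray from $0$. It is therefore compact, and $g$ attains its minimum at some $\Gamma$. Setting the gradient to zero and multiplying by $\Gamma$ gives

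$$\sum_ic_iA_i(A_i^*\Gamma A_i)^{-1}A_i^*\Gamma=\lambda\mathbf I-\Gamma .$$

For the inner product $x^*\Gamma y$, the left side is $\sum_ic_iP_i$, and $\Gamma$ is a positive operator. ∎

**Theorem 3 (Condition on the Queries).** *Consider a linear scheme over a field of characteristic zero whose $N$ queries are pairwise independent for each desired index. Then, for any number of servers and any message length,*

$$\mathcal R\le\frac{2(\sqrt M+1)}{M}.$$

*Proof.* Fix an $S$-set $\kappa$, and put $\Delta=\Delta_\kappa$ and $\lambda=1/(\sqrt M+1)$. For $j\in\kappa$, let $Z_j\subset\mathbb C^{ML}$ be the row space of the query to server $j$. Its distribution does not depend on $m$.

The function

$$Y\longmapsto\sum_{j\in\kappa}\mathbb E\dim(Z_j\cap Y)-\lambda\dim Y$$

takes finitely many values on subspaces. Let $Y_0$ be a maximizer of largest dimension. Comparison with the zero subspace gives $\dim Y_0\le\Delta/\lambda$.

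Let bars denote images in $\mathbb C^{ML}/Y_0$. For $Y\supsetneq Y_0$,

$$\dim(\bar Z_j\cap\bar Y)=\dim(Z_j\cap Y)-\dim(Z_j\cap Y_0).$$

By the choice of $Y_0$, the possible values of the $\bar Z_j$, weighted by their probabilities, satisfy (6). Take the inner product given by Lemma 2. Let $P_j$ be the projection onto $\bar Z_j$, and let $\Psi=\sum_{j\in\kappa}P_j$. For every desired index,

$$\mathbb E\Psi\preceq\lambda\mathbf I,\qquad \operatorname{tr}\mathbb E\Psi\le\Delta.$$

Fix the desired index $m$, and let $P$ be the projection onto $\sum_j\bar Z_j$. Since $P\Psi=\Psi$ and $\operatorname{tr}P\le\operatorname{tr}\Psi$,

$$\operatorname{tr}\big[(\Psi-P)^2\big]\le\operatorname{tr}(\Psi^2)-\operatorname{tr}\Psi=\sum_{i\ne j}\operatorname{tr}(P_iP_j).$$

Pairwise independence gives

$$\mathbb E\operatorname{tr}\big[(\Psi-P)^2\big]\le\sum_{i\ne j}\operatorname{tr}(\mathbb EP_i\,\mathbb EP_j)\le\operatorname{tr}\big[(\mathbb E\Psi)^2\big]\le\lambda\Delta .$$

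Let $P'$ be the projection onto the image of the row space of $\mathbf E_m$, and let $d_m$ be its rank. By (1), $P'P=P'$. The Cauchy–Schwarz inequality yields

$$d_m=\mathbb E\operatorname{tr}(P'\Psi)+\mathbb E\operatorname{tr}\big(P'(P-\Psi)\big)\le\lambda d_m+\sqrt{d_m\lambda\Delta}.$$

Hence $d_m\le\lambda\Delta/(1-\lambda)^2$. These $M$ images span the quotient, so

$$ML\le\dim Y_0+\sum_md_m\le\frac\Delta\lambda+\frac{M\lambda\Delta}{(1-\lambda)^2}=2(\sqrt M+1)\Delta .$$

Since $\mathcal R\le L/\Delta$, the claim follows. ∎

## 6 Construction

We first define correct queries of rate $\mathcal C$ over a ring $\Lambda$. We then show that a finite family of them satisfies the coloring condition.

### 6.1 Queries and Correctness

A *digit* is an element of $[0:S-1]$. It is *low* if it is less than $T$, and *high* otherwise. Write $\mathbf i=(i_1,\dots,i_M)$ for a tuple of digits.

The coordinates of message $k$ are the tuples $(i_0,\mathbf i)$ of digits with $i_k$ high. Let $e(k;i_0,\mathbf i)$ be the corresponding basis vectors of the library. The coordinates of a response are the tuples $\mathbf i$ with at least one high digit, and their basis vectors are $e(\mathbf i)$. The message and response lengths are

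$$L_0=(S-T)S^M,\qquad \ell_0=S^M-T^M,\qquad\text{so that}\qquad\frac{L_0}{(S+2B)\ell_0}=\mathcal C. \tag{7}$$

Response coordinate $\mathbf i$ will combine the messages $k$ for which $i_k$ is high. Each combination of messages thus occurs in the same proportion as in [2].

Define three kinds of linear maps on basis vectors.

- For $\alpha\in\Lambda$, let $\mathrm{ev}_\alpha\,e(k;i_0,\mathbf i)=\alpha^{i_0}e(\mathbf i)$.
- The map $\Pi$ fixes $e(k;i_0,\mathbf i)$ if $i_0$ is low and sends it to zero otherwise.
- The map $J_m$ fixes $e(m;i_0,\mathbf i)$ if $i_0$ is high. If $k\ne m$, $i_0$ is low, and $i_m$ is high, it exchanges the digits $i_0$ and $i_m$ of $e(k;i_0,\mathbf i)$. It sends every other basis vector to zero.

In the query generation phase, the user chooses a point $\alpha$ for each server, a scalar $a$, and an invertible block-diagonal matrix $G=\operatorname{diag}(G_1,\dots,G_M)$. The server with point $\alpha$ receives

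$$Q^{(m)}(\alpha;a,G)=\mathrm{ev}_\alpha(\Pi+aJ_m)G. \tag{8}$$

**Lemma 3 (Correctness).** *If $a$ and the differences of the points are units of $\Lambda$, then any $S$ of the queries (8) satisfy (1) over $\Lambda$.*

*Proof.* Put $W_k'=G_kW_k$, and extend this array by zero to tuples with $i_k$ low. Let $z=\sum_{k\ne m}W_k'$ be the interference.

Coordinate $\mathbf i$ of a response has the form $\sum_{i_0=0}^{S-1}\gamma(i_0,\mathbf i)\alpha^{i_0}$, where $\gamma$ does not depend on $\alpha$. The Vandermonde determinant of any $S$ points is a unit, so $S$ responses determine $\gamma$ linearly. Set $\gamma(i_0,\mathbf i)=0$ when every digit of $\mathbf i$ is low.

Fix all digits except $(i_0,i_m)$, and display only those two. For low $t$ and high $h,h'$, the definitions give

$$\gamma(t,h)=W_m'(t,h)+z(t,h),\qquad \gamma(h,t)=a\,z(t,h),\qquad \gamma(h',h)=a\,W_m'(h',h).$$

If all the fixed digits are low, both sides of the middle equation are zero. Hence in every case

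$$W_m'(t,h)=\gamma(t,h)-a^{-1}\gamma(h,t),\qquad W_m'(h',h)=a^{-1}\gamma(h',h).$$

These are all the coordinates of $W_m'$, and $W_m=G_m^{-1}W_m'$. ∎

### 6.2 Views of Colluding Servers

For a $T$-set $\tau\subset\Lambda$, define

$$R_\tau\,e(k;i_0,\mathbf i)=\sum_{t=0}^{T-1}r_t\,e(k;t,\mathbf i),$$

where $\sum_tr_tx^t$ is the remainder of $x^{i_0}$ modulo the monic polynomial $\prod_{\alpha\in\tau}(x-\alpha)$. Put $K_{m,\tau}=R_\tau J_m$. These matrices are block diagonal.

**Lemma 4 (Views of Colluding Servers).**

*(a) For every $\alpha\in\tau$,*

$$Q^{(m)}(\alpha;a,G)=\mathrm{ev}_\alpha\Pi\,(\mathbf I+aK_{m,\tau})G. \tag{9}$$

*(b) A product $K_{m_s,\tau_s}\cdots K_{m_1,\tau_1}$ is zero if two of $m_1,\dots,m_s$ are equal.*

*Proof.* We have $\Pi R_\tau=R_\tau$, and $\mathrm{ev}_\alpha R_\tau=\mathrm{ev}_\alpha$ for $\alpha\in\tau$. Therefore $\mathrm{ev}_\alpha J_m=\mathrm{ev}_\alpha\Pi K_{m,\tau}$, which proves (a).

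For (b), take two successive occurrences of an index $m$, and consider each block separately.

On block $m$, the image of every factor is spanned by basis vectors with $i_0$ low. The map $J_m$ annihilates these, so the second occurrence gives zero.

On a block $k\ne m$, the image of the first occurrence is spanned by basis vectors with $i_m$ low. Factors with other indices leave this digit unchanged, and $J_m$ annihilates such vectors. ∎

By (a), the desired index appears to $T$ colluding servers only as a change of $G$. By (b), products of these changes take few values, which is what the next proof needs.

### 6.3 Privacy

We use two published theorems.

**Ramsey's theorem [17].** There is an integer $p\ge N$ such that every $M$-coloring of the $T$-subsets of a $p$-set has an $N$-subset whose $T$-subsets all have the same color.

**The density Hales–Jewett theorem [18].** Fix an alphabet size and $\delta>0$. For all sufficiently large $n$, every set containing at least a fraction $\delta$ of the words of length $n$ contains a combinatorial line. A combinatorial line is obtained by choosing a nonempty set $\mathcal I$ of positions, fixing the letters outside $\mathcal I$, and placing one common letter on $\mathcal I$, which ranges over the whole alphabet.

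Fix such a $p$, and put $\delta=\big(2M\binom pN\big)^{-1}$. Choose $n\ge p$ large enough for density $\delta$ and alphabet size $\binom NT$. These numbers depend only on $M$, $N$, and $T$. Assume that $\Lambda$ contains an element $\xi$ such that

$$\sum_{i=1}^{n}\varepsilon_i\xi^{i-1}\ \text{ is a unit for every nonzero }\varepsilon\in\{0,1,-1\}^n. \tag{10}$$

Let $\mathcal A=\{1,\xi,\dots,\xi^{p-1}\}$. By (10), these $p$ points are distinct and their differences are units.

**Lemma 5 (Existence of the Random Factor).** *Under (10), there is a linear scheme over $\Lambda$ whose queries have the form (8).*

*Proof.* We verify the hypothesis of Theorem 1 in four steps.

*Step 1: a finite set of matrices.* For an index $m$ and a word $w=(\tau_1,\dots,\tau_n)$ of $T$-subsets of $\mathcal A$, put

$$\Phi_{m,w}=\mathbf I+\sum_{i=1}^n\xi^{i-1}K_{m,\tau_i}.$$

By Lemma 4(b), its inverse is $\mathbf I-\sum_i\xi^{i-1}K_{m,\tau_i}$. Let $\Omega_r$ be the set of products of at most $r$ of these inverses, with arbitrary $m$ and $w$ in each factor.

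Expand such a product. Every term with more than $M$ factors $K$ vanishes, again by Lemma 4(b). The result is therefore an integer combination of a fixed finite list of matrices, namely the products of at most $M$ matrices $\xi^{i-1}K_{m,\tau}$. The coefficients have absolute value at most $(nr)^M$.

Thus $|\Omega_r|$ is bounded by a polynomial in $r$, and it cannot double at every step. Fix $r\ge1$ with

$$|\Omega_{r+1}|\le2|\Omega_r|. \tag{11}$$

*Step 2: the candidates.* Let $\mathbf C_m$ consist of the sets of labelled queries

$$\{(\alpha,\,Q^{(m)}(\alpha;a,G)):\alpha\in\Sigma\}$$

for which:

- $\Sigma$ is an $N$-subset of $\mathcal A$;
- $a=\sum_{i\in\mathcal I}\xi^{i-1}$ for some nonempty $\mathcal I\subset[1:n]$;
- $(\mathbf I+aK_{m,\tau})G\in\Omega_r$ for every $T$-subset $\tau$ of $\Sigma$.

The last condition implies $G\in(\mathbf I-aK_{m,\tau})\Omega_r$. Hence $\mathbf C_m$ is finite, and $G$ is invertible and block diagonal. By (10) and Lemma 3, every candidate in $\mathbf C_m$ satisfies (1).

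By (9), every view of a candidate belongs to the finite set $\mathbf V$ of all

$$v(\tau,G')=\{(\alpha,\,\mathrm{ev}_\alpha\Pi G'):\alpha\in\tau\},$$

where $\tau$ is a $T$-subset of $\mathcal A$ and $G'\in\Omega_r$.

*Step 3: choice of the index and the points.* Let $\chi:\mathbf V\to[1:M]$ be any coloring. For each $G'\in\Omega_r$, apply Ramsey's theorem to $\tau\mapsto\chi(v(\tau,G'))$. This gives a color and an $N$-subset of $\mathcal A$, and there are $M\binom pN$ possible outcomes.

One outcome $(m,\Sigma)$ is therefore shared by a set $\Omega^*\subset\Omega_r$ with

$$|\Omega^*|\ge2\delta|\Omega_r|\ge\delta|\Omega_{r+1}|, \tag{12}$$

where the second inequality is (11). This set satisfies

$$\chi(v(\tau,G'))=m\qquad\text{for all }G'\in\Omega^*\text{ and all $T$-subsets }\tau\subset\Sigma. \tag{13}$$

*Step 4: choice of $a$ and $G$.* Take the $T$-subsets of $\Sigma$ as the alphabet. For every word $w$ of length $n$, the set $\Phi_{m,w}^{-1}\Omega^*$ lies in $\Omega_{r+1}$ and has $|\Omega^*|$ elements. Averaging with (12), we find $G_0\in\Omega_{r+1}$ such that $\Phi_{m,w}G_0\in\Omega^*$ for at least a fraction $\delta$ of the words.

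These words contain a combinatorial line. Let $\mathcal I$ be its set of variable positions and $\tau_i$, $i\notin\mathcal I$, its fixed letters. Put

$$a=\sum_{i\in\mathcal I}\xi^{i-1},\qquad G=\Big(\mathbf I+\sum_{i\notin\mathcal I}\xi^{i-1}K_{m,\tau_i}\Big)G_0 .$$

Let $w(\tau)$ be the word on this line with variable letter $\tau$. Since $K_{m,\tau}K_{m,\tau_i}=0$,

$$(\mathbf I+aK_{m,\tau})G=\Phi_{m,w(\tau)}G_0\in\Omega^*$$

for every $T$-subset $\tau$ of $\Sigma$. Thus $(\Sigma,a,G)$ defines a member of $\mathbf C_m$. By (9) and (13), all its views have color $m$.

Theorem 1 now supplies a finite random factor for which (2) holds. ∎

### 6.4 Capacity Achievability

**Theorem 4 (Capacity-Achieving PIR over Every Abelian Group).** *Let $M\ge2$, $1\le T<S$, and $U,B\ge0$.*

*(a) There is a linear scheme over $\mathbb Z$ with a finite random factor, responses of fixed length, and rate exactly $\mathcal C$. The same random factor, queries, and decoding matrices work over every abelian group.*

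*(b) Over every field, the maximum rate of a linear scheme is $\mathcal C$. Over every infinite field, it is attained with $L=(S-T)S^M$.*

*Proof.* Let $\varphi(x)$ be the product of all monic polynomials of degree less than $n$ with coefficients in $\{0,1,-1\}$. Since $n\ge2$, its degree $d$ is positive. Put

$$\Lambda=\mathbb Z[x]/(\varphi(x)-1),$$

and let $\xi$ be the class of $x$. Since $\varphi(\xi)=1$, each factor of $\varphi$ evaluates to a unit. Every polynomial in (10) is such a factor up to sign, so (10) holds.

Lemma 5 gives a scheme over $\Lambda$, whose rate is $\mathcal C$ by (7). Because $\varphi-1$ is monic, $\Lambda$ is a free $\mathbb Z$-module of rank $d$. Replace each entry of the queries and decoding matrices by its $d\times d$ integer multiplication matrix. This preserves (1) and (2), and it multiplies both lengths in (7) by $d$. This proves (a).

Mapping the integer entries into any field preserves (1) and (2), and Lemma 1 gives the matching upper bound. An infinite field contains an element satisfying (10), because only finitely many roots are excluded. Applying Lemma 5 directly to that field gives $L=L_0$. This proves (b). ∎

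The same argument gives the short messages of Wang's method.

**Corollary 1 (One Symbol per Server).** *For the same parameters, over every infinite field there is a linear scheme with $L=S-T$ in which each server returns one symbol.*

*Proof.* Omit the digits $\mathbf i$. The basis vectors are now $e(k;i_0)$, and $\mathrm{ev}_\alpha e(k;i_0)=\alpha^{i_0}$. Let $J_m$ be the projection onto the vectors $e(m;i_0)$ with $i_0$ high, and define $\Pi$ and $R_\tau$ as before. Equation (9) still holds, and any product of two matrices $K$ is zero. The privacy argument of Lemma 5 therefore applies unchanged.

Place each message in the high coordinates of its block and zeros in the low ones. This deletes the low columns of the queries and preserves (2). Every $G$ that occurs leaves high coordinates unchanged, because each $K$ has its image in the low coordinates. The responses are thus evaluations of a polynomial of degree less than $S$ whose high coefficients are $aW_m$. Any $S$ responses determine them. ∎

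### 6.5 Summary

Table 1 compares the best rates of linear schemes for $2\le T<S$ and $U=B=0$.

**Table 1: Dependence of the best rate on the field**

| Class of linear schemes | Sufficiently large finite field | Characteristic zero |
|---|---|---|
| All | $\mathcal C$ [2] | $\mathcal C$ (Theorem 4) |
| Fixed cancellation | $\mathcal C$ [2] | $1/M$ (Theorem 2) |
| Pairwise independent queries | at least $1-T/S$ [8] | at most $2(\sqrt M+1)/M$ (Theorem 3) |

## 7 Confirmation

### 7.1 Sun's and Wang's PIR Schemes

Let $T\ge2$. Sun's method removes interference using fixed MDS codes and inverts the random matrix of the desired message afterwards. It therefore satisfies (5), while $\Delta_\kappa<ML$. By Theorem 2, no finite random choice of its invertible matrices makes it private in characteristic zero.

Wang's method with fixed evaluation points also satisfies (5), so the same conclusion holds whenever $M(S-T)>S$. For large $M$, Theorem 3 further excludes every variant that keeps both its rate and its pairwise independent queries. The scheme of Section 6 escapes these restrictions by choosing the evaluation points at random, jointly with $a$ and $G$.

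### 7.2 A Small Scheme over the Integers

Let $M=2$, $S=3$, $T=2$, and $U=B=0$, so that $\mathcal C=3/5$. In this case a small random factor suffices. It comes from the fact that a triangle and a three-edge star have the same line graph [19].

Write $W_k=(W_k(1),W_k(2),W_k(3))$, and set $W_k(0)=0$. For an edge $e=\{u,v\}$ with $u<v$ in the complete graph on $\{0,1,2,3\}$, put $W_k(e)=W_k(v)-W_k(u)$. Let $\bar e$ be the edge disjoint from $e$.

Server $j$ receives an edge $e_j$. Servers 1 and 2 return both $W_1(e_j)$ and $W_2(\bar e_j)$. Server 3 returns $W_1(e_3)+W_2(\bar e_3)$. For $m=1$, the user sends the edges of a uniformly random star in random order. For $m=2$, the user does the same with a triangle. Thus $|\mathcal F|=24$.

Two adjacent edges lie in exactly one star and exactly one triangle. In both cases, any two servers therefore see a uniformly random ordered pair of adjacent edges, which gives privacy.

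The map $e\mapsto\bar e$ exchanges stars and triangles. The undesired message is therefore read along a triangle, so its third difference is a signed sum of the first two and can be cancelled. The desired message is read along a spanning tree and is recovered by additions and subtractions. The rate is $3/5$ over every abelian group. The cancellation signs depend on $f$, as Theorem 2 requires.

## 8 Conclusion

We proved that the capacity of colluding, robust, and Byzantine PIR with $T<S$ is attained by one perfectly private integer scheme, valid over every abelian group. The best linear rate is therefore independent of the field. The means of reaching it do depend on the field: in characteristic zero, fixed cancellation under collusion and pairwise independent queries each force the rate to zero as $M$ grows.

The random factor of the general construction, and its message length over $\mathbb Z$, are governed by Ramsey and density Hales–Jewett numbers. Their smallest possible sizes remain open.
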